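# Lower bounds for quadratic semi-assignment problem with partition size coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of $N$ weighted clients to $M$ related servers, where each server costs its total processing time multiplied by its number of clients. Drwal solved this problem by enumerating $O(N^{M-1})$ vectors of block sizes. Standard dynamic programming needs only $O(N\log N+2^MMN)$ operations, and we prove limits on further improvement. In algebraic computation trees the complexity is $\Theta(N)$ for two servers and $\Theta(N\log N)$ for every fixed $M\ge3$. For integer data written in unary, time $2^{o(M)}$ times a polynomial is achievable if and only if FPT = W[1], and there is no kernel of size polynomial in $M$ unless NP ⊆ coNP/poly. If the matrix of processing times has rank two instead of one, the problem is W[1]-hard in $M$. For rank three, an algorithm with exponent $o(M)$ would give one with exponent $o(k)$ for $k$-Clique.

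**Keywords** Semi-assignment · Set partition · Lower bounds · Parameterized complexity

## 1 Introduction

Suppose that each of $N$ clients must be placed on one of $M$ servers. Client $i$ needs time $c_{ij}>0$ on server $j$, and waits until its server has finished all of its work. Minimizing the total waiting time is the quadratic semi-assignment problem

$$\text{minimize}\quad \sum_{j=1}^M\Big(\sum_{i=1}^N x_{ij}\Big)\Big(\sum_{i=1}^N c_{ij}x_{ij}\Big)\tag{1}$$

subject to

$$\sum_{j=1}^M x_{ij}=1\ \text{ for all } i,\qquad x_{ij}\in\{0,1\}.\tag{2}$$

Except in Sect. 3 the servers are *related*: $c_{ij}=w_ih_j$, where $w_i$ is the weight of a client and $1/h_j$ is the speed of a server.

Drwal [10] solved (1)–(2) in time $O(N\log N)$ for $M=2$. For fixed $M$ he obtained a polynomial algorithm by trying all $O(N^{M-1})$ vectors of block sizes. Earlier, Berenbrink et al. [3] gave dynamic programs for the same objective with few distinct speeds or few distinct weights. A recursion of that kind, combined with matrix searching [1], takes $O(N\log N+2^MMN)$ operations. We include it as a benchmark and claim no novelty for it.

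NP-hardness for unbounded $M$ is asserted in [10], but this does not determine the dependence on either parameter. The Exponential Time Hypothesis, formerly the usual basis for such bounds, has been refuted (see the account in [11]). We follow [12, 13] in using FPT ≠ W[1] instead, through a reduction from Clique whose parameter is logarithmic in the size of the graph.

In this paper we show that sorting can be avoided for two servers, but that its cost is unavoidable for three (Theorem 1). We then show that, for unary data, a subexponential dependence on $M$ is equivalent to FPT = W[1] (Theorem 2). The main tool is a sequence of weights, derived from a hyperbola, on which all orders of the servers are almost equally good. Finally, fixed-parameter tractability does not extend from the rank-one matrices $(w_ih_j)$ to rank two, unless FPT = W[1] (Theorem 3).

## 2 Main results

Let $S_j$ be the set of clients on server $j$. Then (1) equals

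$$f(S_1,\dots,S_M)=\sum_{j=1}^M h_j|S_j|\sum_{i\in S_j}w_i .$$

Once the sizes are fixed, a client $i\in S_j$ contributes $w_i\cdot h_j|S_j|$. By the rearrangement inequality, some optimal partition is therefore *consecutive*: its blocks are intervals, possibly empty, of the sorted sequence of weights. This property underlies the algorithm of [10]. It does not tell us in which order the servers receive the intervals. We begin with the upper bounds.

**Proposition 1** *For $M=2$, problem (1)–(2) can be solved with $O(N)$ arithmetic operations and comparisons.*

*Proof* Let $C=\sum_i w_i$ and $\theta=h_2/(h_1+h_2)$. If $S_1$ has size $k$ and weight $x$, then

$$f=(h_1+h_2)(k-\theta N)(x-\theta C)+\text{const}.$$

It is enough to treat $k\le\theta N$, since the other case follows by exchanging the servers. We must then maximize $g(k)=(\theta N-k)(X_k-\theta C)$, where $X_k$ is the sum of the $k$ largest weights. The second difference of $g$ is

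$$(\theta N-k)(X_{k+1}-2X_k+X_{k-1})-(X_{k+1}-X_{k-1})<0,$$

so binary search applies. Keep the weights whose ranks lie in the current search interval, together with the sum of the weights ranked before them. With linear-time selection [5], comparing $g(k)$ and $g(k+1)$ at the midpoint takes time proportional to the length of the interval. These lengths sum to $O(N)$. □

**Proposition 2** *Problem (1)–(2) can be solved with $O(N\log N+2^MMN)$ arithmetic operations and comparisons.*

*Proof* Sort the weights and let $W_b$ be the sum of the first $b$. Let $D(J,b)$ be the least cost of a consecutive partition of the first $b$ clients among the servers in $J$. Then $D(\{j\},b)=h_jbW_b$, and for $|J|\ge2$,

$$D(J,b)=\min_{j\in J}\ \min_{a\le b}\ \big[D(J\setminus\{j\},a)+h_j(b-a)(W_b-W_a)\big].$$

Replace the restriction $a\le b$ by a penalty equal to a large multiple of $\max(a-b,0)$. For fixed $J$ and $j$, the resulting matrix indexed by $(a,b)$ is Monge, because $-aW_b$, $-bW_a$ and $\max(a-b,0)$ are. All its column minima can thus be found with $O(N)$ operations [1]. □

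The concavity used in Proposition 1 is lost with three servers. We construct an instance in which one boundary between blocks has $\Omega(N)$ optimal positions. Verifying its optimal value is then as hard as sorting.

**Theorem 1** *For every fixed $M\ge3$, an algebraic computation tree that computes the optimal value from $N$ unsorted positive real weights has depth $\Omega(N\log N)$, even if all $h_j=1$.*

*Proof* First let $M=3$. Take integers $n\ge3$ and $m$ such that $\rho=m/n$ exceeds a large absolute constant $\rho_0$, and put $Z=m^2/n=\rho m$. For $w\in\mathbb R_{>0}^{n-1}$ with $\sum_iw_i<Z$, the instance $I(w)$ has $2m$ clients of weight 1, then $n-1$ *middle* clients with weights $w_i$, and a last client of weight $Z-\sum_i w_i$.

Put $m+z$ unit clients on the first server. Put the other unit clients on the second, together with $t$ middle clients of total weight $W$. Put the rest on the third. The cost is

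$$(m+z)^2+(m-z+t)(m-z+W)+(n-t)(Z-W)=3m^2+2\Big(z-\frac{t+W}4\Big)^2+\Phi(t,W),\tag{3}$$

where $\Phi(t,W)=m(t+W)-(t+W)^2/8+(2t-n)W-tZ$.

We choose weights for which the minimum of (3) over $z$ is $3m^2$ for every $t$. With $t=n\tau$ and $W=m\omega$, the equation $\Phi=0$ reads

$$\omega+\frac\tau\rho-\frac18\Big(\omega+\frac\tau\rho\Big)^2+\frac{(2\tau-1)\omega}\rho=\tau .$$

At $1/\rho=0$ it has the simple root $\omega=4-\sqrt{16-8\tau}$, which satisfies $\omega<1.2$, $\omega'\ge1$ and $\omega''\ge1/4$ on $[0,1]$. By the implicit function theorem and compactness, for $\rho\ge\rho_0$ there is a solution on $[0,1]$ with

$$\omega(0)=0,\qquad \omega\le3/2,\qquad\omega'\ge1/2,\qquad\omega''\ge1/5 .$$

Moreover, $\partial\Phi/\partial W\ge m/2$ for $0\le t\le n$ and $W\le3m/2$.

The minimum of $2(z-(t+W)/4)^2$ over integers $z$ is continuous in $W$ and lies in $[0,1/2]$. Hence, for $t=0,\dots,n-1$, there is

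$$W_t\in[\,m\omega(t/n)-1/m,\ m\omega(t/n)\,],\qquad W_0=0,$$

at which the minimum of (3) over integers $z$ equals $3m^2$. It is attained at some $z_t\in[0,m/2]$. Put $w_t^*=W_t-W_{t-1}$. Then

$$w_t^*\ge\frac\rho2-\frac1m>1,\qquad w^*_{t+1}-w_t^*\ge\frac{m}{5n^2}-\frac2m>0 ,$$

and the last client of $I(w^*)$ is the heaviest.

The optimum of $I(w^*)$ is $3m^2$. To see this, it suffices to consider consecutive partitions with three nonempty blocks, since the servers are identical. If the first block contains all unit clients, the cost is at least $4m^2$. If the third contains $i\ge1$ unit clients, the cost is at least $(2m-i)^2/2+(n+i)Z\ge3m^2$. Every other such partition has cost (3) with $W=W_t$.

Let $E$ be the set of positive vectors $w$ that have the same sum and the same sum of squares as $w^*$, and for which $I(w)$ has optimum at least $3m^2$. It contains all permutations of $w^*$. Conversely, let $w\in E$ be nondecreasing, with partial sums $W'_t$. For $z=z_t$ the cost (3) is affine in $W$ with slope $m-z_t+2t-n>0$, and it equals $3m^2$ at $W_t$. Thus $W_t'\ge W_t$. Summation by parts gives

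$$\sum_t(w_t-w_t^*)^2=2\sum_tw_t(w_t-w_t^*)=2\sum_{t=1}^{n-2}(w_t-w_{t+1})(W_t'-W_t)\le0 .$$

So $E$ consists of exactly $(n-1)!$ points.

By Ben-Or's theorem [2], deciding membership in a subset of $\mathbb R^d$ with $\beta$ connected components needs depth $\Omega(\log\beta)-O(d)$. Membership in $E$ is decided by one computation of the optimum and $O(n)$ other operations. Computing the optimum therefore needs depth $\Omega(n\log n)$.

For $M>3$, add $M-3$ clients so heavy that each occupies a server alone. Every large $N$ can be written as $2m+n+M-3$ with $m\ge\rho_0n$ and $n=\Omega(N)$. □

We turn to the dependence on $M$. The *decision version* of (1)–(2) asks whether the optimum is at most a given threshold $T$. In the auxiliary *ordering problem* we are given positive integers $s_1,\dots,s_M$ with sum $R$, and a set $A\subseteq\{0,\dots,R\}$ containing $0$ and $R$. An order of the $s_j$ is *good* if all its partial sums lie in $A$. The question is whether a good order exists.

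The idea is to let the cumulative weights follow the hyperbola $1/z$. A block from $z$ to $z'$ then has a cost that depends only on $z'/z$, so each server prefers a fixed length on the logarithmic scale, wherever it is placed. A small perturbation of the hyperbola penalizes all block boundaries outside a prescribed set.

**Proposition 3** *The ordering problem reduces in time $R^{O(1)}$ to the decision version of (1)–(2) with the same $M$, where $N$, $T$ and all $w_i,h_j$ are positive integers bounded by $R^{O(1)}$.*

*Proof* After scaling the $s_j$ and $A$, we may assume that $R$ exceeds a large absolute constant. Put

$$\sigma_j=s_j/R,\qquad h_j=\frac1{2\sinh\sigma_j}\in\Big[\frac13,\frac R2\Big],\qquad F_0=\sum_j\tanh\frac{\sigma_j}2\le\frac12 .$$

Fix any order of the servers and number them accordingly. For cuts $1=z_0\le z_1\le\dots\le z_M=e$ and a function $Y$ on $[1,e]$, define

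$$F_Y(z)=\sum_{j=1}^Mh_j(z_j-z_{j-1})\big(Y(z_{j-1})-Y(z_j)\big).$$

Since $M\le R$, every 1-Lipschitz function $Y$ satisfies

$$|F_Y(z)-F_Y(z')|\le4R^2\|z-z'\|_\infty .\tag{4}$$

Let $z_j^*=\exp(\sigma_1+\dots+\sigma_j)$ and $\delta=\|z-z^*\|_\infty$.

Consider first $Y_0(z)=1/z$. With $\Delta_j=\ln(z_j/z_{j-1})$, the $j$th term of $F_{Y_0}$ is

$$h_j(2\cosh\Delta_j-2)\ge\tanh\frac{\sigma_j}2+(\Delta_j-\sigma_j)+h_j(\Delta_j-\sigma_j)^2,$$

by Taylor's formula at $\sigma_j$. The linear terms sum to zero, and $\delta^2\le e^2M\sum_j(\Delta_j-\sigma_j)^2$. Hence, for every order,

$$F_{Y_0}(z^*)=F_0,\qquad F_{Y_0}(z)\ge F_0+\frac{\delta^2}{23R}.\tag{5}$$

Let $Y_1$ be the piecewise linear interpolant of $Y_0$ at the nodes $e^{t/R}$, $t\in A$, and let $d=Y_1-Y_0$. This function is 1-Lipschitz, and between adjacent nodes $a<a'$,

$$d(z)=\frac{(z-a)(a'-z)}{aa'z}.$$

So $d(e^{t/R})=0$ for $t\in A$, while $d(e^{t/R})\ge1/(21R^2)$ for the other integers $t\in[0,R]$.

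The numbers $\alpha_j=h_j(z^*_j-z^*_{j-1})$ satisfy $1/\alpha_j=1/z^*_{j-1}+1/z^*_j$. Therefore

$$\alpha_{j+1}-\alpha_j=\alpha_j\alpha_{j+1}\Big(\frac1{z^*_{j-1}}-\frac1{z^*_{j+1}}\Big)\ge\frac14\cdot\frac2{eR}\ge\frac1{6R}.$$

Summation by parts gives $F_d(z^*)=\sum_{j=1}^{M-1}(\alpha_{j+1}-\alpha_j)d(z_j^*)$. This is zero for a good order and at least $1/(126R^3)$ for any other order.

Now put $\varepsilon=R^{-9}$ and $Y=Y_0+\varepsilon d=(1-\varepsilon)Y_0+\varepsilon Y_1$. This function is convex, with slopes in $[-1,-e^{-2}]$. For a good order, $F_Y(z^*)=F_0$. For any other order and any cuts, (4) and (5) give

$$F_Y(z)-F_0\ge\frac{\delta^2}{23R}+\frac{\varepsilon}{126R^3}-4\varepsilon R^2\delta\ge\frac{\varepsilon}{126R^3}-92\varepsilon^2R^5\ge R^{-13}.$$

Divide $[1,e]$ into $N=R^{16}$ equal intervals, and let $w_i$ be the decrease of $Y$ on the $i$th interval. By convexity these weights are sorted. Consecutive partitions correspond to orders together with cuts on this grid, and have cost $NF_Y(z)/(e-1)$. By (4), rounding $z^*$ to the grid changes $F_Y$ by $O(R^{-14})$.

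Finally, replace $w_i$ and $h_j$ by integers within 1 of $N^2w_i$ and $Nh_j$. Both quantities are $\Omega(N)$, so the cost of every assignment is multiplied by $N^3(1+O(1/N))$. The new optimum, divided by $N^4/(e-1)$, is at most $F_0+O(R^{-14})$ if a good order exists. Otherwise it is at least $F_0+R^{-13}-O(R^{-16})$. An integer threshold separates the two cases, and all computations need only $O(\log R)$ bits of precision. □

The next reduction stores a vertex in the choice of half of a set of numbers. Identifiers are encoded by complementary subsets in a similar way in [9].

**Proposition 4** *For $2\le k\le n$, the $k$-Clique problem on $n$ vertices reduces in polynomial time to the ordering problem with $M=4k^2\lceil\log_2n\rceil$ and $R=n^{O(1)}$.*

*Proof* Add isolated vertices so that the vertex set is $\{0,\dots,n-1\}$ with $n=2^b$. Call a pair of vertices $(x,y)$ *admissible* for $(p,q)$ if either $p=q$ and $x=y$, or $p\ne q$ and $xy$ is an edge. A $k$-clique exists if and only if there are $x_1,\dots,x_k,y_1,\dots,y_k$ with each $(x_p,y_q)$ admissible for $(p,q)$.

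We write numbers with four digits in base $M^2n$, so no carries will occur. There are $2k^2$ groups $X_{p,q}$ and $Y_{p,q}$, with indices modulo $k$ and with distinct tags in $\{1,\dots,2k^2\}$. Each group has $2b$ numbers, whose *values* $v$ are $1,2,\dots,2^{b-1}$ and $b$ zeros. The digits of a number are $(1,\text{tag},v,0)$ in an $X$-group and $(1,\text{tag},0,v)$ in a $Y$-group. Every vertex $x$ is the total value of some $b$ members of a group, and the other $b$ members then have total value $n-1-x$.

Fix a schedule of $k^2$ rounds, one for each pair $(p,q)$. Round $(p,q)$ has four phases of $b$ steps, which use the groups

$$X_{p,q},\quad Y_{p,q},\quad X_{p,q+1},\quad Y_{p+1,q}$$

in this order. Each group occurs in exactly two phases. Let $A$ consist of the integers in $[0,R]$ whose digits $(i,\tau,d_1,d_2)$ satisfy the following conditions:

1. $\tau$ is the sum of the tags of the first $i$ steps of the schedule.
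2. If $i=4b\nu$ for an integer $\nu$, then $d_1=d_2=\nu(n-1)$.
3. If $i=4b\nu+2b$, then $(d_1-\nu(n-1),\,d_2-\nu(n-1))$ is admissible for round number $\nu+1$.

By condition 1, a good order follows the schedule. By conditions 2 and 3, the four phases of round $(p,q)$ have total values

$$x_{p,q},\quad y_{p,q},\quad n-1-x_{p,q},\quad n-1-y_{p,q},$$

with $(x_{p,q},y_{p,q})$ admissible. Each group has total value $n-1$, so $x_{p,q+1}=x_{p,q}$ and $y_{p+1,q}=y_{p,q}$. This yields a clique. Conversely, a clique lets us split every group into two halves with these values, which gives a good order. □

Below, $|I|$ is the length of the input and algorithms are deterministic. As usual, $o(M)$ stands for $M/s(M)$ with $s$ computable, nondecreasing and unbounded. We use the fact that $k$-Clique is W[1]-complete [8].

**Theorem 2** *Consider the decision version of (1)–(2) with positive integer data written in unary.*

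*(i) It can be solved in time $2^{o(M)}|I|^{O(1)}$ if and only if FPT = W[1].*

*(ii) It has no kernel of size polynomial in $M$, unless NP ⊆ coNP/poly.*

*Both lower bounds also hold for data written in binary.*

*Proof* Propositions 3 and 4 reduce $k$-Clique in polynomial time to instances with $M=4k^2\lceil\log_2n\rceil$ and unary length $n^{O(1)}$.

(i) Suppose that time $2^{M/s(M)}|I|^{O(1)}$ is achievable. If $s(M)\ge4k^2$, this time is $n^{O(1)}$ with an absolute exponent. Otherwise $M$, and hence $n$, is bounded by a computable function of $k$. Thus $k$-Clique is in FPT.

Conversely, suppose that $t$-Clique can be solved in time $g(t)n^{O(1)}$ with $g$ computable. Sort the clients. For $3\le t\le M$, write $M=m_1+\dots+m_t$ with nearly equal parts. We build a $t$-partite graph.

The vertices of class $p$ are the tuples $(J,a,a',v,v')$ in which $J$ is a set of $m_p$ servers, $0\le a\le a'\le N$ and $0\le v\le v'\le T$ are integers, and $v'-v$ is the optimal cost of clients $a+1,\dots,a'$ on $J$. We require $a=v=0$ in class 1 and $a'=N$ in class $t$. Vertices of different classes are adjacent if their server sets are disjoint and, when the classes are successive, $(a',v')$ of the earlier vertex equals $(a,v)$ of the later one.

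Since some optimal partition is consecutive, a $t$-clique exists exactly when the optimum is at most $T$. By Proposition 2, the graph can be built in time $2^{O(M\log t/t)}|I|^{O(1)}$. Let $t$ tend to infinity with $M$ so slowly that $t$ is computable in time polynomial in $M$ and $g(t)=O(M)$. The total time is then $2^{o(M)}|I|^{O(1)}$.

(ii) Take $t$ instances of $k$-Clique, each on $n$ vertices, and apply the reduction to their disjoint union. The result is positive if and only if one of the instances is, and it has $M=O(n^2\log(tn))$. This is an OR-cross-composition from an NP-hard problem. By [6], it excludes a polynomial kernel unless NP ⊆ coNP/poly.

The reduction can equally well write its output in binary. □

## 3 Processing times of higher rank

An instance has *rank $r$* if $c_{ij}=\langle u_i,a_j\rangle$ for given positive vectors $u_i,a_j\in\mathbb Q^r$. This is the low-rank model of scheduling [4], and related servers are the case $r=1$. For any $r$, enumerating the block sizes and solving a transportation problem for each choice takes time $N^{M-1}|I|^{O(1)}$.

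**Theorem 3** *For rank two, the decision version of (1)–(2) is W[1]-hard with parameter $M$. For rank three, an algorithm with running time $g(M)|I|^{o(M)}$ would solve $k$-Clique in time $g'(k)n^{o(k)}$, where $g$ and $g'$ denote computable functions.*

We use grids in the plane and dense Voronoi diagrams in space, as Cohen-Addad et al. [7] do for $k$-median with penalties. Their reductions encode a solution in the choice of centers. Here the servers are fixed, so we encode it in the numbers of clients that cross from one server to another.

*Proof* In the *labeling problem* on a bipartite graph $H$, each vertex must receive a label in $\{1,\dots,n\}$ so that every edge gets a pair from its own given list. The admissible pairs of Proposition 4 express $k$-Clique in this form on $K_{k,k}$. They also do so on the $k\times k$ grid, with the number of labels squared: vertex $(p,q)$ holds an admissible pair, and neighbors agree on their shared component. This is the Grid Tiling reduction [8].

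It therefore suffices to reduce labeling on the grid to rank two with $M=O(k^2)$, and labeling on $K_{k,k}$ to rank three with $M=2k+2$. All constants below may depend on $k$ and are computable from it. By adding unusable labels we assume that $n$ is large compared with them.

*Step 1: a layout of $H$.* We choose sites $\zeta_1,\dots,\zeta_M\in\mathbb R^r$, each *active* or *passive*, and a linear function called *height*. The *wall* $pq$ is the set of points whose nearest sites are exactly $p$ and $q$. We need the following properties, with the height nonconstant on every wall mentioned.

- Each active site $p$ has a marked point on a wall shared with a passive site. The heights $\eta_p$ of these points are distinct.
- The active sites are partitioned into nonempty sets $B_v$, $v\in V(H)$. Each $B_v$ is spanned by a tree whose edges correspond to nonempty walls.
- For each edge $vv'$ of $H$, with its ends suitably named, some wall $pq$ with $p\in B_v$ and $q\in B_{v'}$ contains a point of height $\eta_p$.

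For $K_{k,k}$, take the sites $(p,1,0)$ and $(0,0,q)$ with $0\le p,q\le k$, and the height $\xi_3$. The two sites with index 0 are passive, and each other site forms a set $B_v$. The wall between $(p,1,0)$ and $(0,0,q)$ contains points of every height in $(q-\frac12,q+\frac12)$: put $\xi_1=p$ and solve the equation of the bisector for $\xi_2$. Mark $(0,0,q)$ at height $q$, and mark the sites $(p,1,0)$ at distinct heights in $(-\frac12,\frac12)$.

For the grid, take the height $\xi_2-\xi_1$. With $o=p(2,0)+q(1,2)$, let

$$B_{(p,q)}=\{o,\ o+(1,0),\ o+(1,1)\}.$$

Choose a square of side $O(k)$ containing these sites and their neighbors, and make its other integer points passive sites. In particular, $o+(0,1)$ and $o+(1,-1)$ are passive. The cells of active sites are unit squares. Mark the three cells of $B_{(p,q)}$ on their top, bottom and left sides, respectively, at distinct heights.

The bottom and right sides of a cell have the same range of heights, and so do its left and top sides. Hence the right side of the cell of $o+(1,0)$ serves the edge to $(p+1,q)$, and the top side of the cell of $o+(1,1)$ serves the edge to $(p,q+1)$.

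In either layout we now select points on walls, called *contacts*, of four kinds:

1. the marked point of each active site $p$, denoted $s(p)$;
2. a second point on the same wall, at a different height;
3. for each tree edge $pq$, a point of its wall at a height other than $\eta_p$ and $\eta_q$;
4. for each edge of $H$, two points of its wall $pq$, slightly above and slightly below height $\eta_p$, and on the same side of $\eta_q$.

Contact $c$ has position $\xi_c$ and *ends* $p_c,q_c$, the two sites of its wall.

*Step 2: vectors.* We claim that there are positive rational vectors $\alpha_j,\mu_j,\bar u_c$ with the following properties, where $L_j=\langle\alpha_j,\mu_j\rangle$ and $P_j(u)=\langle\alpha_j,u\rangle+L_j$:

- (a) $L_j\langle\alpha_j,\mu_l\rangle>L_l^2$ for $j\ne l$.
- (b) The minimum $\pi_c=\min_jP_j(\bar u_c)$ is attained exactly at $p_c$ and $q_c$.
- (c) $\pi_c<\pi_{c'}$ whenever $\xi_c$ is lower than $\xi_{c'}$.

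Rotate the layout so that the height is a positive multiple of $\langle\mathbf 1,\xi\rangle$. With coordinatewise operations, put

$$m_j=\mathbf 1+\varepsilon\zeta_j,\qquad\alpha_j=1/m_j,\qquad\mu_j=m_j^2,\qquad u(\xi)=(\mathbf 1+\varepsilon\xi)^2 .$$

The identity $x^2/m+m=2x+(x-m)^2/m$ gives

$$P_j(u(\xi))=2r+2\varepsilon\langle\mathbf 1,\xi\rangle+\varepsilon^2\|\xi-\zeta_j\|^2+O(\varepsilon^3).$$

Choose rational points $\xi_c^\pm$ on the two sides of the wall, so near $\xi_c$ that $p_c,q_c$ remain strictly closer than all other sites and strict inequalities between contact heights persist. For small rational $\varepsilon>0$, the values $P_j(u(\xi_c^\pm))$ satisfy the corresponding strict inequalities. They still do so after we perturb the $m_j$ slightly, to rational and pairwise nonparallel vectors.

Now (a) is the strict Cauchy–Schwarz inequality. Let $\bar u_c$ be the point between $u(\xi_c^-)$ and $u(\xi_c^+)$ at which $P_{p_c}=P_{q_c}$. As the $P_j$ are affine, (b) and (c) follow. Vectors satisfying (a)–(c) can thus be found by exhaustive search, in time depending only on $k$.

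*Step 3: a quadratic form.* Give each contact a variable $x_c$. Let $\epsilon_{jc}$ be $1$ for $j=p_c$, $-1$ for $j=q_c$, and $0$ otherwise. For active $p$ put

$$t_p=\sum_c\epsilon_{pc}x_c,\qquad z_p=\sum_c\epsilon_{pc}\langle\alpha_p,\bar u_c\rangle x_c .$$

Sums over $p$ will run over active sites, and $\sum'$ over contacts of kinds 2–4. The $t_p$ and the variables of kinds 2–4 form a system of coordinates, because $x_{s(p)}$ occurs in $t_p$ and in no other $t_{p'}$. For positive rationals $\kappa_c$ to be chosen, let

$$Q(x)=\sum_pt_pz_p+{\sum}'\frac{x_c^2}{4\kappa_c}.$$

Put $\sigma_p=\langle\alpha_p,\bar u_{s(p)}\rangle>0$ and $b_c=\sum_p\epsilon_{pc}(\pi_c-\pi_{s(p)})t_p$. By (b), $\langle\alpha_p,\bar u_c\rangle=\sigma_p+\pi_c-\pi_{s(p)}$ whenever $p$ is an end of $c$. Completing squares gives

$$Q={\sum}'\frac{(x_c+2\kappa_cb_c)^2}{4\kappa_c}+\Big[\sum_p\sigma_pt_p^2-{\sum}'\kappa_cb_c^2\Big].\tag{6}$$

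By (c), a contact of kind 2 has $b_c=\beta t_p$ with $\beta\ne0$. A contact of kind 3 or 4 has $b_c=\beta t_p+\beta't_q$ with $\beta\beta'\ne0$. For the two contacts of an edge of $H$, the products $\beta\beta'$ have opposite signs.

For kinds 3 and 4 set $\kappa_c=\kappa/|\beta\beta'|$, with a small rational $\kappa>0$. The mixed terms of kind 4 then cancel. Without the terms of kind 2, the bracket in (6) becomes

$$\kappa\sum_{\text{tree edges }pq}(t_p\pm t_q)^2+\sum_p(\sigma_p-O(\kappa))\,t_p^2 .$$

The coefficients in the last sum are positive, and we choose the $\kappa_c$ of kind 2 to cancel them exactly.

Thus $Q\ge0$. It vanishes exactly when $t_p=\pm\lambda_v$ for $p\in B_v$, with fixed signs and arbitrary real $\lambda_v$, and $x_c=-2\kappa_cb_c$ for kinds 2–4. Write these zeros as $x=X(\lambda)$, scaling $\lambda$ so that the linear map $X$ has integer coefficients. Since $Q$ has rational coefficients, there is a rational $\tau>0$ such that $Q\ge\tau$ at all other integer points. Decrease $\tau$ so that also $\tau\le1/(4\kappa_c)$ for every $\kappa_c$.

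*Step 4: labels.* Encode label $\ell$ by $\lambda_v=\ell$ on one side of $H$, and by $\lambda_v=n^2\ell$ on the other. For each $v$, choose a contact $c$ of kind 2 at a site of $B_v$. Then $X_c(\lambda)$ is a nonzero multiple of $\lambda_v$. Let $\gamma_c(x_c)$ be $0$ at the values arising from labels, and $\tau$ elsewhere.

For each edge $vv'$, choose one of its two contacts $c$. Then $X_c(\lambda)$ is a combination of $\lambda_v$ and $\lambda_{v'}$ with nonzero constant coefficients, so for large $n$ it determines both labels. Let $\gamma_c(x_c)$ be $0$ at the values arising from listed pairs, and $\tau$ elsewhere. For the remaining contacts let $\gamma_c=0$. With $D=n^4$, the quantity

$$V=\min\Big\{Q(x)+\sum_c\gamma_c(x_c):\ x_c\in\{-D,\dots,D\}\Big\}$$

is $0$ if a labeling exists and at least $\tau$ otherwise.

*Step 5: the instance.* Writing $c\ni p$ when $p$ is an end of $c$, define

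$$G(x)=\sum_p\Big(\sum_{c\ni p}(D+\epsilon_{pc}x_c)\Big)\Big(\sum_{c\ni p}\langle\alpha_p,\bar u_c\rangle(D+\epsilon_{pc}x_c)\Big).$$

Expanding gives $G=\sum_pt_pz_p+\sum_c\rho_cx_c+G(0)$ with $\rho_c=O(D)$. Let

$$\phi_c(x)=\frac{x^2}{4\kappa_c}+\gamma_c(x)-\rho_cx,$$

omitting the first term for kind 1. By the choice of $\tau$, the increments of $\phi_c$ on $\{-D,\dots,D\}$ are nondecreasing. They have size $O(D)$.

Let $K=D^4$. Put $K_j=K$ for active sites and $K_j=K^2$ for passive ones. Server $j$ has vector $a_j=\alpha_j/K_j$, and we create $K_j$ clients with vector $\mu_j$, called its *anchors*. By (a) the $\alpha_j$ are distinct, so for each contact there is a rational $v_c$ with $\langle\alpha_{p_c}-\alpha_{q_c},v_c\rangle=1$. We create $2D$ clients of contact $c$, with the positive vectors

$$\bar u_c+\frac{\phi_c(i)-\phi_c(i-1)}K\,v_c,\qquad i=-D+1,\dots,D .$$

There are $O(n^{32})$ clients in total, and all numbers have $O(\log n)$ bits.

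Call an assignment *regular* if all anchors are on their own servers and every other client is on an end of its contact. If $T_j$ is the set of contact clients on server $j$, a regular assignment costs

$$\sum_jK_jL_j+\sum_j\sum_{i\in T_j}P_j(u_i)+\sum_j\frac{|T_j|}{K_j}\sum_{i\in T_j}\langle\alpha_j,u_i\rangle ,\tag{7}$$

which is $\sum_jK_jL_j+O(D)$.

We show that every optimal assignment is regular. In any assignment, the AM–GM and Cauchy–Schwarz inequalities give

$$\frac{|S_j|}{K_j}\sum_{i\in S_j}\langle\alpha_j,u_i\rangle+K_jL_j\ge2\sum_{i\in S_j}\sqrt{L_j\langle\alpha_j,u_i\rangle}.$$

Sum over $j$ and use (a). An assignment with $\nu$ misplaced anchors costs at least $\sum_jK_jL_j+\Omega(\nu)$, so an optimal one has $\nu=O(D)$. In it,

$$|S_j|=K_j+O(D),\qquad\sum_{i\in S_j}\langle\alpha_j,u_i\rangle=K_jL_j+O(D).$$

Moving a client with vector $u$ from server $j$ to server $l$ therefore changes the cost by $P_l(u)-P_j(u)+O(D/K)$. By (a), $P_j(\mu_l)\ge2\sqrt{L_j\langle\alpha_j,\mu_l\rangle}>2L_l=P_l(\mu_l)$ for $j\ne l$. Together with (b), this shows that any client violating regularity could be moved with a gain.

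Finally, suppose that $D+x_c$ clients of contact $c$ go to $p_c$. Placing its $i$th client on $p_c$ rather than $q_c$ adds $(\phi_c(i)-\phi_c(i-1))/K$ to the second sum in (7). For given $x$, the least value of that sum is thus $K^{-1}\sum_c\phi_c(x_c)$ plus a term independent of $x$. The third sum is $K^{-1}(G(x)+O(D^3/K))$, whichever clients are chosen. Consequently

$$K\cdot\mathrm{OPT}=C+V+O(1/D)$$

for an explicitly computable rational $C$. The threshold $T=(C+\tau/2)/K$ completes the reduction. □

## 4 Conclusions

For related servers and fixed $M$, the algebraic complexity of problem (1)–(2) is now determined up to a constant factor: it is linear for two servers and $\Theta(N\log N)$ for three or more. Unless FPT = W[1], the factor $2^M$ cannot be made subexponential, and fixed-parameter tractability already fails at rank two. At rank three, the exponent obtained by enumerating block sizes is optimal up to a constant factor, unless $k$-Clique admits exponent $o(k)$. We leave open whether the base 2 can be lowered for related servers, and whether the equivalence in Theorem 2(i) extends to data written in binary.

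## References

1. Aggarwal, A., Klawe, M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208 (1987)
2. Ben-Or, M.: Lower bounds for algebraic computation trees. In: Proceedings of STOC, pp. 80–86 (1983)
3. Berenbrink, P., Goldberg, L.A., Goldberg, P.W., Martin, R.: Utilitarian resource assignment. J. Discrete Algorithms **4**(4), 567–587 (2006)
4. Bhaskara, A., Krishnaswamy, R., Talwar, K., Wieder, U.: Minimum makespan scheduling with low rank processing times. In: Proceedings of SODA (2013)
5. Blum, M., Floyd, R., Pratt, V., Rivest, R., Tarjan, R.: Time bounds for selection. J. Comput. Syst. Sci. **7**(4), 448–461 (1973)
6. Bodlaender, H., Jansen, B., Kratsch, S.: Kernelization lower bounds by cross-composition. SIAM J. Discrete Math. **28**(1), 277–305 (2014)
7. Cohen-Addad, V., de Mesmay, A., Rotenberg, E., Roytman, A.: The bane of low-dimensionality clustering. In: Proceedings of SODA (2018). arXiv:1711.01171
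8. Cygan, M., Fomin, F., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer, Cham (2015)
9. Dom, M., Lokshtanov, D., Saurabh, S.: Kernelization lower bounds through colors and IDs. ACM Trans. Algorithms **11**(2), Article 13 (2014)
10. Drwal, M.: Algorithm for quadratic semi-assignment problem with partition size coefficients. Optim. Lett. **8**, 1183–1190 (2014)
11. Koana, T., Kumabe, S., Nederlof, J.: Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927 (2026)
12. Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026)
13. On problems exactly as hard as FPT = W[1]. Preprint, arXiv:2612.10657 (2026)
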